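\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{a4wide}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Quasi-polynomial upper and lower bounds for efficient and\\ envy-free allocation with few resource types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether indivisible resources have a Pareto-efficient and envy-free allocation is $\Sigma_2^p$-complete for agents with nonnegative additive utilities. Suppose that the input has length $N$ and lists $m$ resources individually, and that these come in only $d$ types. We show the following, where ETH is the exponential time hypothesis:
\begin{itemize}
\item For every fixed $d$, the problem can be solved in time $2^{O(\log^d N)}$. For $d=2$ and positive utilities it is in $\mathsf{P}$.
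\item Under ETH, for every fixed $d \geq 7$, it cannot be solved in time $2^{o(\log^{d-5} N)}$, even if the utilities are written in unary. It is then neither in $\mathsf{P}$ nor $\mathsf{NP}$-hard.
\item For every $\varepsilon>0$, it is $\mathsf{NP}$-hard with $\varepsilon \log m/\log\log m$ types and utilities written in binary. Under ETH, it is not $\mathsf{NP}$-hard with $o(\log m/\log\log m)$ types.
\end{itemize}
\end{abstract}

\section{Introduction}\label{section:introduction}

This text is about the problem of dividing indivisible resources so that no agent prefers the bundle of another agent, and no reallocation helps one agent without hurting another. Such an allocation is called {\it efficient and envy-free} (EEF). Answering a question of Bouveret and Lang \cite{BL}, de Keijzer \cite{dK} proved that deciding whether one exists is $\Sigma_2^p$-complete for additive utility functions (see also \cite{KBKZ}).

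His reduction uses a different kind of resource for every variable, clause and literal occurrence. In many allocation problems, however, the resources are copies of a few {\it types}. This raises two questions about how far his theorem can be improved:
\begin{enumerate}
\item Does the problem become polynomial when the number of types is fixed?
\item How many types are needed to make it $\mathsf{NP}$-hard?
\end{enumerate}
We keep the input format of \cite{dK}, in which every resource is listed individually. Equivalently, the number of copies of each type is written in unary.

Other restrictions are well understood. Bu and Tao \cite{BT} showed that $\Sigma_2^p$-completeness persists for a constant number of agents, and also for utility coefficients in $\{0,1,2\}$. Bliem, Bredereck and Niedermeier \cite{BBN} showed that the problem is fixed-parameter tractable in the number of resources. The closest earlier work is by Bredereck, Kaczmarczyk, Knop and Niedermeier \cite{BKKN1,BKKN2}, who proved fixed-parameter tractability in the number of types {\it plus} the number of agents. For two types, Aziz et al.\ \cite{ALRS} decide the existence of an envy-free allocation of chores in polynomial time, and Davidiuk et al.\ \cite{DDIS} show that efficiency is compatible with envy-freeness up to any good. If only the number of types is fixed, we know of no earlier subexponential algorithm for the explicit input format, and of no superpolynomial lower bound.

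It turns out that the problem then has intermediate complexity. In section \ref{section:algorithm} we show that the utilities in an EEF allocation of $m$ resources of $d$ types are determined by $O(\log^{d-1} m)$ of its bundles. This gives a quasi-polynomial time algorithm. We also give a polynomial time algorithm for two types and positive utilities. In section \ref{section:labels} we construct allocations in which $\Omega(\log^{d-1} m)$ bundles are really needed.

Section \ref{section:lowerbound} contains the main result. We use the bundles of section \ref{section:labels} as names for the vertices and edges of a graph, and obtain a reduction from INDEPENDENT SET. Under the exponential time hypothesis, this answers both questions. The answer to the first is no: with $d \geq 7$ types, the best running time on inputs of length $N$ is $2^{(\log N)^{d-O(1)}}$. The answer to the second is $\Theta(\log m/\log\log m)$. Our upper and lower bounds on the exponent of $\log N$ differ by five, and we do not settle whether the problem is in $\mathsf{P}$ for $3 \leq d \leq 6$.

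\section{Deciding the existence of an EEF allocation with few resource types}\label{section:algorithm}

We start with the definitions. Then we give the algorithm for any number of types, and finally the one for two types.

\subsection{Preliminaries}

Logarithms have base 2, and $\mathbb{N}$ includes 0.

\begin{definition}[Instances and types]
An instance consists of $n$ agents, $m \geq 1$ resources, and a nonnegative rational {\it coefficient} for every agent and every resource. The utility $u_i(B)$ of agent $i$ for a bundle $B$ is the sum of his coefficients for the resources in $B$. Two resources have the same {\it type} if every agent has the same coefficient for both. If there are $d$ types, we identify a bundle with the vector in $\mathbb{N}^d$ that counts its resources of each type. The length of the instance is denoted by $N$, so that $N \geq m$.
\end{definition}

\begin{definition}[EEF allocation]
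An allocation gives pairwise disjoint bundles $B_1,\ldots,B_n$ to the agents. It is {\it complete} if it uses all resources, and {\it envy-free} if $u_i(B_i) \geq u_i(B_j)$ for all $i$ and $j$. An allocation {\it dominates} another one if it gives every agent at least as much utility, and some agent more. An allocation is {\it Pareto-efficient} if no allocation, envy-free or not, dominates it. It is {\it EEF} if it is Pareto-efficient and envy-free.
\end{definition}

\begin{definition}[EEF-TYPES$(d)$]
Given an instance with at most $d$ types, the task is to decide whether it has an EEF allocation. Here $d$ is a constant or a function of $m$.
\end{definition}

The {\it exponential time hypothesis} (ETH) implies that 3SAT on $s$ variables cannot be decided in time $2^{o(s)}$. By the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ} and the usual linear-size reduction, it also implies that INDEPENDENT SET on graphs $(V,E)$ cannot be decided in time $2^{o(|V|+|E|)}$.

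\subsection{A quasi-polynomial time algorithm}

Put $\lambda = \lfloor \log m \rfloor + 2$. The first lemma adapts the reflection argument that Hayes and Larman \cite{HL} used to count the vertices of the knapsack polytope.

\begin{lemma}\label{representatives}
Every EEF allocation $B_1,\ldots,B_n$ of an instance with $d$ types has a nonempty subset $R$ of at most $d\lambda^{d-1}$ bundles such that $u_i(B_i) = \max_{B \in R} u_i(B)$ for all $i$.
\end{lemma}

\begin{proof}
Let the {\it scale} of a positive integer $x$ be $\lfloor \log x \rfloor + 1$, and let the scale of 0 be 0. The {\it cell} of a bundle is the vector of the scales of its coordinates. It lies in $\{0,\ldots,\lambda-1\}^d$.

Suppose that $B_i$ and $B_j$ are in the same cell. Then $2B_i - B_j$ and $2B_j - B_i$ are nonnegative vectors with sum $B_i + B_j$, so we can give them to $i$ and $j$ instead. The utilities of these agents change by $u_i(B_i) - u_i(B_j)$ and $u_j(B_j) - u_j(B_i)$. Both numbers are nonnegative by envy-freeness, so both are zero by Pareto-efficiency. Hence every agent is indifferent among the allocated bundles in his own cell.

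An agent whose coefficients are all zero satisfies the claim for every nonempty $R$, so we may assume that there are other agents. Call a cell {\it occupied} if it contains the bundle of one of those, and let $R$ consist of one allocated bundle from each occupied cell. By the previous paragraph and envy-freeness, $R$ has the required property.

Two occupied cells cannot differ by a positive multiple of $(1,\ldots,1)$. If they did, a bundle in the higher cell would be strictly larger in every coordinate than a bundle in the lower cell, which causes envy. Subtracting from each occupied cell the largest possible multiple of $(1,\ldots,1)$ is therefore an injection into the cells with a zero coordinate. There are at most $d\lambda^{d-1}$ of those.
\end{proof}

This suggests guessing the utilities of the agents, and not the allocation itself.

\begin{center}
\begin{tabular}{|rp{12cm}|} \hline
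 & {\bf Algorithm Q} \\
{\bf Input:} & An instance with $d$ types. \\
{\bf 1.} & For every nonempty set $R$ of at most $d\lambda^{d-1}$ vectors in $\{0,\ldots,m\}^d$, put $t_i := \max_{B \in R} u_i(B)$ for all $i$, and perform steps 2 to 4. \\
{\bf 2.} & Test whether some allocation satisfies $u_i(B_i) = t_i$ and $u_j(B_i) \leq t_j$ for all $i,j$. \\
{\bf 3.} & Test whether some allocation satisfies $u_i(B_i) \geq t_i$ for all $i$, with at least one strict inequality. \\
{\bf 4.} & If the first test succeeds and the second fails, answer YES. \\
{\bf 5.} & If no set $R$ has led to YES, answer NO. \\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{upper}
Algorithm Q decides whether an EEF allocation exists, in time $2^{O(d^2\lambda^d)} N^{O(1)}$. For every fixed $d$, EEF-TYPES$(d)$ is in $\mathsf{NP}$ and can be solved in time $2^{O(\log^d N)}$.
\end{theorem}

\begin{proof}
If the algorithm answers YES, the allocation found in step 2 is envy-free, and step 3 shows that it is Pareto-efficient. Conversely, if there is an EEF allocation, then the set $R$ of lemma \ref{representatives} leads to YES.

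Step 2 asks for an allocation in which each agent receives a bundle from a given list of at most $(m+1)^d$ vectors. Step 3 asks $n$ such questions, one for each choice of the strict inequality. Such a question is answered by a standard dynamic program (compare \cite{KZ}): for $i=1,\ldots,n$, compute all vectors within the supply that are sums of allowed bundles of the first $i$ agents. This takes time $(m+1)^{2d}N^{O(1)}$. Since $m+1 \leq 2^\lambda$, step 1 tries at most $2^{d^2\lambda^d}$ sets, and the time bound follows.

For fixed $d$, the test of step 3 decides in polynomial time whether a given allocation is Pareto-efficient. This gives membership of $\mathsf{NP}$.
\end{proof}

\subsection{A polynomial time algorithm for two types}

For two types we can do better. Sorting the agents by their ratio of coefficients, as we do below, is the usual approach to this case \cite{ALRS}.

\begin{theorem}\label{twotypes}
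EEF-TYPES$(2)$ is in $\mathsf{P}$ for instances with positive coefficients.
\end{theorem}

\begin{proof}
Rescale and sort the agents so that $u_i(x,y) = \alpha_i x + y$ with $0 < \alpha_1 \leq \cdots \leq \alpha_n$, and write $B_i = (x_i,y_i)$. Only complete allocations can be Pareto-efficient. For agents $i,j$ with $\alpha_i < \alpha_j$, a {\it swap} is a pair of positive integers $p \leq x_i$ and $q \leq y_j$ with $\alpha_i \leq q/p \leq \alpha_j$.

\paragraph{A complete allocation is Pareto-efficient iff it has no swap.}
Given a swap, let $i$ give $p$ resources of the first type to $j$ in return for $q$ of the second. The result dominates the allocation.

Conversely, take a dominating allocation, which we may assume to be complete, and consider how the bundles change. An agent $i$ who loses resources of the first type is a {\it seller}. His change is $(-p_i,q_i)$ with $0 < p_i \leq x_i$ and $q_i/p_i \geq \alpha_i$. An agent $j$ who loses resources of the second type is a {\it buyer}. His change is $(p_j,-q_j)$ with $0 < q_j \leq y_j$, $p_j>0$ and $q_j/p_j \leq \alpha_j$. All other changes are nonnegative. The changes sum to zero and are not all zero, so there are both sellers and buyers.

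We claim that there are a seller $i$ and a buyer $j$ with $q_i/p_i \leq q_j/p_j$ and $\alpha_i < \alpha_j$. Let $\sigma$ be the smallest ratio $q_i/p_i$ of a seller. If some buyer has a larger ratio, the claim holds. Otherwise the form $\sigma x + y$ is nonnegative on every change, and so it vanishes on every change. Then all sellers and buyers have ratio $\sigma$, and no other bundle changes. An agent who strictly gains is a seller with $\alpha_i < \sigma$ or a buyer with $\alpha_j > \sigma$, and the claim holds for him and any partner. Now $(p_i,q_i)$ is a swap if $p_i \leq p_j$, and $(p_j,q_j)$ is a swap otherwise.

\paragraph{Removing the agents one at a time.}
Consider the list of agents $i,\ldots,j$ with $i<j$. Its left end is {\it safe} if $\alpha_i = \alpha_j$, or if no fraction $q/p \in [\alpha_i,\alpha_j]$ of positive integers has $p \leq x_i$. Its right end is {\it safe} if no such fraction has $q \leq y_j$.

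If neither end is safe, take fractions $q/p$ and $q'/p'$ in $[\alpha_i,\alpha_j]$ with $p \leq x_i$ and $q' \leq y_j$. Either one of them is a swap, or $p<p'$ and $q'<q$. In the latter case $q'/p$ lies between them, and $(p,q')$ is a swap. So if there is no swap, the list $1,\ldots,n$ can be reduced to one agent by repeatedly removing a safe end. Conversely, if $i<j$ have a swap, then the first of the two to be removed is not a safe end at that moment.

\paragraph{The algorithm.}
Call $B_i$ and $B_{i+1}$ {\it compatible} if $x_i \leq x_{i+1}$ and
\begin{equation*}
\alpha_i (x_{i+1}-x_i) \;\leq\; y_i - y_{i+1} \;\leq\; \alpha_{i+1}(x_{i+1}-x_i).
\end{equation*}
If all consecutive bundles are compatible, summing these inequalities shows that the allocation is envy-free. Conversely, in an envy-free allocation $\alpha_i<\alpha_j$ implies $x_i \leq x_j$. After permuting the bundles of agents with equal $\alpha_i$, which changes no utility, consecutive bundles are compatible.

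Let $F(i,j,B,B',S)$ say that agents $i,\ldots,j$ can be given consecutively compatible bundles with sum $S$, starting with $B$ and ending with $B'$, such that their list can be reduced to one agent by removing safe ends. For $i=j$ this means $B=B'=S$. For $i<j$ it means that one of the following holds:
\begin{itemize}
\item the left end is safe, and $F(i+1,j,B'',B',S-B)$ holds for some $B''$ compatible with $B$;
\item the right end is safe, and $F(i,j-1,B,B'',S-B')$ holds for some $B''$ compatible with $B'$.
\end{itemize}
The table has $O(n^2m^6)$ entries, and each is computed in polynomial time. An EEF allocation exists iff $F(1,n,B,B',S)$ holds for some $B$ and $B'$, where $S$ is the total supply.
\end{proof}

\section{EEF allocations with many different bundles}\label{section:labels}

We now show that lemma \ref{representatives} is tight. The count $\log^{d-1} m$ has a counterpart for the vertices of integer hulls \cite{BHL}, but we need a direct construction that also makes the allocation hard to alter.

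Think of type 0 as a perfect resource, and of types $1,\ldots,r$ as the same resource with various defects. An agent accepts a bundle with many defects in return for one more resource. He cannot undo this trade, because all of his defects together bother him less than the loss of one resource would. The same relation holds between each defect and the later ones.

\begin{definition}[Labels, weights and patterns]\label{def:labels}
Fix positive integers $r$, $L$ and $C \geq L$, and put $g(t) = C \cdot 4^t$. A {\it label} is a vector $a \in \{1,\ldots,L\}^r$. Its {\it weights} are
\begin{equation*}
w_r = 1, \qquad w_{j-1} = 2g(a_j)\,w_j \quad (1 \leq j \leq r).
\end{equation*}
Its {\it cost function} is $c_a(\xi) = \sum_{j=0}^r w_j \xi_j$ for $\xi \in \mathbb{Z}\times\mathbb{N}^r$. Its {\it pattern} $p(a) \in \mathbb{Z}\times\mathbb{N}^r$ is given by
\begin{equation*}
p_0(a) = -a_1, \qquad p_j(a) = g(a_j) - a_{j+1} \quad (1 \leq j < r), \qquad p_r(a) = g(a_r).
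\end{equation*}
\end{definition}

\begin{lemma}\label{labels}
Let $a$ be a label with weights $w_0,\ldots,w_r$.
\begin{enumerate}
\item For every label $b \neq a$ we have $4 \leq c_a(p(b)) - c_a(p(a)) \leq 4^L w_0$.
\item Let $0 \leq j < r$, and let $\xi \in \mathbb{Z}\times\mathbb{N}^r$ agree with $p(a)$ in all coordinates before $j$. If $c_a(\xi) \leq c_a(p(a)) + 1$, then $\xi_j \leq p_j(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w_{i-1} \geq 8w_i$ for all $i$. Hence, for $0 \leq j < r$,
\begin{equation}\label{eq:geometric}
\sum_{i>j} w_i\, g(a_i) = \frac12 \sum_{i>j} w_{i-1} \leq \frac47 w_j .
\end{equation}

For part 1, regrouping the terms gives $c_a(p(b)) = \sum_{i=1}^r w_i\,(g(b_i) - 2g(a_i)b_i)$. With $s_i = b_i - a_i$, we obtain
\begin{equation*}
c_a(p(b)) - c_a(p(a)) = \sum_{i=1}^r w_i\, g(a_i)\,\bigl(4^{s_i} - 1 - 2s_i\bigr).
\end{equation*}
The last factor is 0 if $s_i=0$, and lies between 1 and $4^L$ otherwise. The lower bound follows from $w_i g(a_i) \geq 4$, and the upper bound from (\ref{eq:geometric}).

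For part 2, suppose that $\xi_j \geq p_j(a)+1$. The later coordinates of $\xi$ are nonnegative, and $p_i(a) \leq g(a_i)$ for $i \geq 1$. So (\ref{eq:geometric}) gives $c_a(\xi) - c_a(p(a)) \geq \frac37 w_j > 1$.
\end{proof}

To turn costs into utilities, fix a large integer $Z$. Describe a bundle by the vector $\xi$ in which $\xi_0$ is $Z$ minus the total number of its resources, and $\xi_j$ for $j \geq 1$ is its number of resources of type $j$. An agent with label $a$ gets the positive coefficients $w_0$ for type 0 and $w_0 - w_j$ for type $j \geq 1$. His utility for the bundle is then $w_0 Z - c_a(\xi)$.

\begin{theorem}\label{manybundles}
For every fixed $d \geq 2$ there are instances with $d$ types and arbitrarily large $m$ that have $\Omega(\log^{d-1} m)$ agents and an EEF allocation in which every agent strictly prefers his own bundle to all others.
\end{theorem}

\begin{proof}
Take $r=d-1$, $C=L$ and $Z = r\,g(L)$. Introduce one agent for each label $a$, give him the bundle described by $p(a)$, and let the supply be the sum of these bundles. There are $L^{d-1}$ agents, and $\log m = \Theta(L)$. The strict preferences follow from part 1 of lemma \ref{labels}.

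Take any allocation in which no agent is worse off. By part 2 with $j=0$, every agent has at least as many resources as before. Hence every agent has exactly as many, and the allocation is complete. By part 2 with $j=1$, no agent has more resources of type 1 than before, so all have exactly as many. We continue in this way up to type $r-1$. Finally, no agent can have more of type $r$ without being worse off. So the allocation is unchanged.
\end{proof}

The table shows the case $d=2$, $L=3$. Each row gives the coefficients of an agent and his utilities for the three bundles. The utility for his own bundle is in italics.

\begin{center}
\begin{tabular}{c|c|r|r|r|}
label & coefficients & $(181,12)$ & $(146,48)$ & $(3,192)$ \\ \hline
1 & $(24,23)$ & {\it 4620} & 4608 & 4488 \\ \hline
2 & $(96,95)$ & 18516 & {\it 18576} & 18528 \\ \hline
3 & $(384,383)$ & 74100 & 74448 & {\it 74688} \\ \hline
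\end{tabular}
\end{center}

\section{Lower bounds for EEF allocations with few resource types}\label{section:lowerbound}

Both lower bounds come from one reduction, with different choices of $r$ and $L$. Let $(G,k)$ be an instance of INDEPENDENT SET, where $G=(V,E)$ has no isolated vertices and $1 \leq k \leq |V|$. Write $h=|E|$ and $H=h+1$.

\begin{theorem}\label{reduction}
Let $r \geq 2$ and $L$ be positive integers with $L^r \geq 2H$. There is an instance with at most $r+5$ types that has an EEF allocation iff $G$ has an independent set of size $k$. Its number of resources satisfies
\begin{equation*}
4^L \leq m \leq O(rLH^7 4^L),
\end{equation*}
and its coefficients are positive integers of size $m^{O(r)}$. It can be constructed in time polynomial in $m$.
\end{theorem}

\begin{proof}
We first outline the reduction. Every vertex and every edge gets a label and a group of agents. The agents of a vertex are in the independent set if they accept one extra defect. The agents of an edge hold an {\it address}, which is a point on a parabola. A linear utility function can single out any one point of a parabola, so an agent of a vertex can be made almost envious of one chosen edge and of no other. The agents of that edge have a choice that does not matter to them, but that decides which endpoint can accept the extra defect without envy.

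Finally, one special resource enforces a minimum utility for every agent. This device comes from the envy-protection agents of \cite{dK}.

\paragraph{Constants and labels.}
Number the edges $1,\ldots,h$, and name the endpoints of each edge its {\it first} and its {\it second} endpoint. The number 0 stands for a dummy edge without endpoints. Put
\begin{equation*}
C = LH^2, \quad K = 4H^2 4^L, \quad A = 2K, \quad T = h|V|, \quad Z = r\,g(L) + AH^2 + 1,
\end{equation*}
and use definition \ref{def:labels} with these $r$, $L$ and $C$. Choose distinct labels $a(v)$ for the vertices $v$, and distinct labels $a(f)$ for $f \in \{0,\ldots,h\}$. This is possible since $|V| \leq 2h$. A vertex and an edge may have the same label. The address of $f$ is
\begin{equation*}
(P_f,\,Q_f) = \bigl(Af,\; A(H-f)^2\bigr).
\end{equation*}

\paragraph{Agents.}
\begin{itemize}
\item For each $v \in V$ there are $h$ {\it vertex agents} with label $a(v)$. Each of them {\it watches} one edge incident to $v$, and every edge incident to $v$ is watched by at least one of them.
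\item For each $f \in \{0,\ldots,h\}$ there are $T$ {\it edge agents} with label $a(f)$.
\item There is one more agent, the {\it keeper}.
\end{itemize}

\paragraph{Resources.}
There are the types $0,\ldots,r$, three {\it address types}, and a single resource called the {\it benchmark}. A bundle without the benchmark is described by a pair $(\xi,z)$. As before, $\xi_0$ is $Z$ minus the total number of resources in the bundle, now including those of the address types, and $\xi_j$ counts type $j$ for $1 \leq j \leq r$. The vector $z=(z_1,z_2,z_3)$ counts the address types. With $e_0,\ldots,e_r$ the unit vectors, define the bundles
\begin{align*}
X_v(\delta) &: \quad \xi = p(a(v)) + \delta e_r, \quad z = (0,0,0) && \text{for } -p_r(a(v)) \leq \delta \leq 1,\\
Y_f(\beta) &: \quad \xi = p(a(f)) - K e_0, \quad z = (P_f,\,Q_f-\beta,\,\beta) && \text{for } 0 \leq \beta \leq Q_f.
\end{align*}
Each has at least $Z$ resources. Since $P_f+Q_f \leq AH^2$, its number of resources of type 0 is nonnegative.

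Suppose that the agents of each $v$ receive $X_v(\delta_v)$, and the agents of each $f$ receive $Y_f(\beta_f)$. The sum of all these bundles depends only on $\sum_v \delta_v$ and $\sum_f \beta_f$. The supply consists of the benchmark and this sum for
\begin{equation}\label{eq:supply}
\sum_{v \in V} \delta_v = k, \qquad \sum_{f=0}^h \beta_f = h.
\end{equation}
This determines $m$.

\paragraph{Utilities.}
The keeper has coefficient $m$ for the benchmark and 1 for every other resource. So he values the benchmark more than everything else together.

Every other agent has a label $a$, with weights $w_0,\ldots,w_r$, and a vector $\rho=(\rho_1,\rho_2,\rho_3)$ of positive {\it penalties}. His coefficients are $w_0$ for type 0, $w_0-w_j$ for type $j \in \{1,\ldots,r\}$, and $w_0-\rho_t$ for the $t$th address type. His utility for $(\xi,z)$ is therefore $w_0Z$ minus
\begin{equation*}
\mathrm{cost}(\xi,z) = c_a(\xi) + \rho\cdot z .
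\end{equation*}
The penalties and the coefficients for the benchmark are as follows.
\begin{itemize}
\item An edge agent of $f$ has $\rho = (\mu,\mu^2,\mu^2)$, where $\mu = 1/(m+1)$. Thus $0 \leq \rho\cdot z<1$ for every bundle, and he is indifferent among the bundles $Y_f(\beta)$. His coefficient for the benchmark is his utility for $Y_f(0)$.
\item Consider a vertex agent of $v$ who watches $f$, and let $a = a(v)$. Put $\eta=0$ if $v$ is the first endpoint of $f$, and $\eta=1$ if it is the second. For $0 \leq f' \leq h$ put $\Delta_{f'} = c_a(p(a(f'))) - c_a(p(a))$, which lies in $[0,4^Lw_0]$ by lemma \ref{labels}. He has
\begin{equation*}
\rho = \bigl(2(H-f)\theta,\;\; \theta,\;\; \theta+1-2\eta\bigr), \qquad \text{where} \quad \theta = \frac{Kw_0 - \Delta_f + \eta}{A(H^2-f^2)} .
\end{equation*}
His coefficient for the benchmark is his utility for $X_v(1)$.
\end{itemize}

This completes the description of the instance. The next lemma collects what we need to know about the vertex agents. Its first part shows that all coefficients are positive.

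\begin{lemma}\label{watching}
The following holds for a vertex agent of $v$ who watches $f$, with label $a=a(v)$.
\begin{enumerate}
\item We have $g(a_r)+1 < \rho_t < w_0$ for $t=1,2,3$.
\item The difference $\mathrm{cost}(Y_f(\beta)) - \mathrm{cost}(X_v(0))$ equals $\beta$ if $v$ is the first endpoint of $f$, and $1-\beta$ if it is the second.
\item If $f' \neq f$ and $0 \leq \beta \leq h$, then $\mathrm{cost}(Y_{f'}(\beta)) - \mathrm{cost}(X_v(0)) \geq 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r \geq 2$, we have $w_0 \geq 4g(a_{r-1})g(a_r) \geq 16H^2 g(a_r)$. The numerator of $\theta$ lies between $\frac34 Kw_0$ and $Kw_0+1$. Hence
\begin{equation*}
\theta A \geq \frac{3Kw_0}{4H^2} = 3\cdot 4^L w_0, \qquad \theta \geq \frac{3w_0}{8H^2} \geq 6g(a_r), \qquad 2\theta \leq \rho_1 \leq \frac{Kw_0+1}{K(H+f)} < \frac{w_0}{2},
\end{equation*}
where the last step uses $H+f \geq 3$. Part 1 follows.

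For the other parts we use the identity $2(H-f)f' + (H-f')^2 = (f'-f)^2 + H^2 - f^2$. For every $f'$ it gives
\begin{align*}
\mathrm{cost}(Y_{f'}(\beta)) - \mathrm{cost}(X_v(0)) &= \Delta_{f'} - Kw_0 + \theta A\bigl((f'-f)^2 + H^2 - f^2\bigr) + (1-2\eta)\beta \\
&= \Delta_{f'} - \Delta_f + \theta A (f'-f)^2 + \eta + (1-2\eta)\beta .
\end{align*}
Taking $f'=f$ proves part 2. For $f' \neq f$ and $\beta \leq h$, the expression is at least $2\cdot 4^Lw_0 - h \geq 1$.
\end{proof}

Call an allocation {\it adequate} if the keeper has the benchmark, and every other agent has a utility of at least his own coefficient for the benchmark. Adequate allocations have very little freedom.

\begin{lemma}\label{rigidity}
Every adequate allocation has the following properties.
\begin{enumerate}
\item It is complete, and the keeper has only the benchmark.
\item Every vertex agent of $v$ has a bundle $X_v(\delta)$ with $\delta \leq 1$.
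\item Every edge agent of $f$ agrees with $Y_f(0)$ in $\xi_0,\ldots,\xi_{r-1}$, and has $\xi_r \leq p_r(a(f))$.
\item If equality holds in part 3 for all edge agents, then every edge agent of $f$ has a bundle $Y_f(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the {\it target} $\pi$ of an agent be the vector $\xi$ of $X_v(0)$ or of $Y_f(0)$, according to his role. By adequacy, his cost is at most that of $X_v(1)$ or of $Y_f(0)$, respectively. In both cases this is at most $c_a(\pi)+1$. Penalties are positive, so his bundle satisfies $c_a(\xi) \leq c_a(\pi)+1$. We can thus apply part 2 of lemma \ref{labels}, for an edge agent after adding $Ke_0$ to both $\xi$ and $\pi$.

With $j=0$ we get $\xi_0 \leq \pi_0$, so every vertex or edge agent has at least $Z-\pi_0$ resources. These numbers add up to $m-1$. Hence they are all attained exactly, and part 1 follows. Now let $1 \leq j<r$, and suppose that every such agent agrees with his target before coordinate $j$. Then $\xi_j \leq \pi_j$ for all of them. The numbers $\pi_j$ add up to the supply of type $j$, all of which these agents hold. So $\xi_j = \pi_j$ for all of them. By induction, this holds for every $j<r$.

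For a vertex agent, adequacy now reads $\xi_r + \rho\cdot z \leq g(a_r)+1$. By part 1 of lemma \ref{watching} this forces $z=0$, which proves part 2. For an edge agent of $f$ it reads
\begin{equation}\label{eq:edge}
\xi_r + \mu z_1 + \mu^2(z_2+z_3) \;\leq\; p_r(a(f)) + \mu P_f + \mu^2 Q_f .
\end{equation}
Since $\mu P_f + \mu^2 Q_f<1$, part 3 follows.

Suppose that $\xi_r = p_r(a(f))$ for all edge agents. Since $\mu Q_f<1$, inequality (\ref{eq:edge}) gives $z_1 \leq P_f$. The edge agents hold all resources of the address types, so comparison with the supply shows that $z_1=P_f$ for each of them. Then (\ref{eq:edge}) gives $z_2+z_3 \leq Q_f$, and equality follows in the same way.
\end{proof}

The correctness of the reduction follows from the next two lemmas.

\begin{lemma}\label{completeness}
If $G$ has an independent set $S$ of size $k$, then there is an EEF allocation.
\end{lemma}

\begin{proof}
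Put $\delta_v=1$ for $v \in S$, and $\delta_v=0$ otherwise. For $f \geq 1$, put $\beta_f=1$ if the first endpoint of $f$ is in $S$, and $\beta_f=0$ otherwise. Put $\beta_0 = h - \sum_{f \geq 1}\beta_f$. Give the benchmark to the keeper, $X_v(\delta_v)$ to the agents of $v$, and $Y_f(\beta_f)$ to the agents of $f$. By (\ref{eq:supply}) this is a complete allocation, and it is adequate.

We check that it is envy-free. The keeper envies nobody, and by adequacy nobody envies him. Agents of the same vertex, or of the same edge, have equal bundles. The other cases are as follows.
\begin{itemize}
\item A vertex agent does not envy the agents of another vertex. Their pattern costs him at least 4 more than his own by lemma \ref{labels}, and $\delta_v \leq 1$.
\item An edge agent does not envy the agents of another edge. Again their pattern costs him at least 4 more, and his own penalty is less than 1.
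\item An edge agent with label $a$ does not envy a vertex agent. His own cost is less than $c_a(p(a)) - Kw_0+1$, and every $X_v(\delta_v)$ costs him at least $c_a(p(a))$.
\item A vertex agent of $v$ has cost $\mathrm{cost}(X_v(0)) + \delta_v$. By part 3 of lemma \ref{watching}, he does not envy the agents of an edge that he does not watch, including the dummy edge. For the edge $f$ that he watches, part 2 requires $\delta_v \leq \beta_f$ if $v$ is the first endpoint, and $\delta_v \leq 1-\beta_f$ if it is the second. The former holds by the choice of $\beta_f$, and the latter because $S$ is independent.
\end{itemize}

For Pareto-efficiency, take any allocation in which nobody is worse off. The keeper must still have the benchmark, so this allocation is adequate and lemma \ref{rigidity} applies. A vertex agent of $v$ has $X_v(\delta)$, with $\delta \leq \delta_v$ because he is not worse off. So by parts 1 to 3 of that lemma, no agent has more resources of type $r$ than before. The allocation is complete, so every agent has exactly as many. Thus the vertex agents keep their bundles, and by part 4 each edge agent of $f$ has some $Y_f(\beta)$. The keeper has only the benchmark. Nobody's utility has changed.
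\end{proof}

\begin{lemma}\label{soundness}
If there is an EEF allocation, then $G$ has an independent set of size $k$.
\end{lemma}

\begin{proof}
By Pareto-efficiency the benchmark is allocated. The keeper would envy any other holder, so he has it. Since nobody envies the keeper, the allocation is adequate, and lemma \ref{rigidity} applies.

The agents of a vertex $v$ do not envy each other, so they all have the same bundle $X_v(\delta_v)$, with $\delta_v \leq 1$. The agents of an edge $f$ have the same utility function, and therefore the same cost. They agree in $\xi_0,\ldots,\xi_{r-1}$ and their penalties lie in $[0,1)$, so they also agree in $\xi_r$. Write this common value as $p_r(a(f)) - \gamma_f$, with $\gamma_f \in \mathbb{N}$. Counting the resources of type $r$ gives
\begin{equation*}
h\sum_{v \in V} \delta_v - T\sum_{f=0}^h \gamma_f = hk .
\end{equation*}
The first term is at most $h|V|=T$, and $hk>0$. So all $\gamma_f$ are zero, and $\sum_v \delta_v=k$. In particular, the set $S=\{v : \delta_v=1\}$ has at least $k$ elements.

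Let $f$ be an edge with first endpoint $v$ and second endpoint $v'$. By part 4 of lemma \ref{rigidity}, an agent of $f$ has a bundle $Y_f(\beta)$. The agents of $v$ and $v'$ who watch $f$ do not envy him. By part 2 of lemma \ref{watching}, this means that $\delta_v \leq \beta$ and $\delta_{v'} \leq 1-\beta$. So $v$ and $v'$ are not both in $S$.
\end{proof}

It remains to bound the size of the instance. There are $O(H^3)$ agents. Each bundle $X_v(\delta)$ or $Y_f(\beta)$ has between $Z$ and $Z+L+K = O(rLH^4 4^L)$ resources, which gives the bounds on $m$. All weights are at most $(2g(L))^r \leq (2m)^r$. The coefficients of each agent have a common denominator, namely $1$, $(m+1)^2$ or $A(H^2-f^2)$. Multiplying by it changes neither envy-freeness nor Pareto-efficiency, and gives positive integers of size $m^{O(r)}$. As $r \leq m$, they can be computed in time polynomial in $m$.
\end{proof}

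We can now answer the first question of the introduction.

\begin{theorem}\label{lower}
Assume ETH, and let $d \geq 7$ be fixed. Then EEF-TYPES$(d)$ cannot be solved in time $2^{o(\log^{d-5} N)}$, even for positive integer coefficients written in unary.
\end{theorem}

\begin{proof}
Take an instance of INDEPENDENT SET. After removing isolated vertices and settling trivial cases, it has the form required by theorem \ref{reduction}. Apply that theorem with $r=d-5$ and $L = \lceil (2H)^{1/r} \rceil$. Since $r$ is fixed, the resulting instance has length $N=m^{O(1)}$ even in unary, and $\log N = \Theta(H^{1/r})$. Since $r \geq 2$, it is constructed in time $2^{o(H)}$. An algorithm with running time $2^{o(\log^r N)}$ would therefore decide INDEPENDENT SET in time $2^{o(H)}$, up to a polynomial term. This contradicts ETH.
\end{proof}

The second question is answered by letting $r$ grow and keeping $L$ logarithmic.

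\begin{theorem}\label{threshold}
For every $\varepsilon>0$, EEF-TYPES$(\varepsilon \log m/\log\log m)$ is $\mathsf{NP}$-hard, with coefficients written in binary. Under ETH, EEF-TYPES$(d)$ is not $\mathsf{NP}$-hard for any function $d=o(\log m/\log\log m)$.
\end{theorem}

\begin{proof}
Let $\kappa=\lceil 1/\varepsilon \rceil$. We may assume that $H$ exceeds any given constant, by adding disjoint edges to $G$ and increasing $k$ accordingly. Apply theorem \ref{reduction} with
\begin{equation*}
L = \kappa\lceil \log 2H \rceil, \qquad r = \left\lceil \frac{\log 2H}{\log L} \right\rceil .
\end{equation*}
For large $H$ we have $r \geq 2$. Moreover $m=H^{O(\kappa)}$, so the reduction takes polynomial time. Since $\log m \geq 2L$, for large $H$ the number of types is at most
\begin{equation*}
r+5 \;\leq\; \frac{L}{\kappa\log L} + 6 \;\leq\; \varepsilon\,\frac{2L}{\log 2L} \;\leq\; \varepsilon\,\frac{\log m}{\log\log m}.
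\end{equation*}

If $d=o(\log m/\log\log m)$, then $d^2\lambda^d = m^{o(1)}$, and algorithm Q runs in time $2^{N^{o(1)}}$. A polynomial time reduction from 3SAT would then decide formulas on $s$ variables in time $2^{s^{o(1)}}$, which contradicts ETH.
\end{proof}

\begin{corollary}[from theorems \ref{upper}, \ref{lower} and \ref{threshold}]
Assume ETH. For every fixed $d \geq 7$, EEF-TYPES$(d)$ is in $\mathsf{NP}$, but it is neither in $\mathsf{P}$ nor $\mathsf{NP}$-complete. Moreover, for no fixed $d \geq 1$ is there a polynomial time reduction from EEF-TYPES$(d+6)$ to EEF-TYPES$(d)$.
\end{corollary}

\begin{proof}
The first statement is immediate. A reduction as in the second would solve EEF-TYPES$(d+6)$ in time $2^{O(\log^d N)}$, whereas theorem \ref{lower} excludes time $2^{o(\log^{d+1} N)}$.
\end{proof}

\end{document}
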